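# The exact communication cost of consensus-based Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Each of $M$ anonymous agents measures a Gaussian random field at a random location, and all must agree on an estimate of the field. They may run any number of consensus computations (sums, maxima, or any other commutative and associative merge) on adaptively chosen functions of their data, with results of total length $B$. We prove that every such protocol whose error is within a constant factor of the centralized one is asymptotically no better than a Karhunen-Loève (KL) truncation at $E=2B/\log(M/\Lambda)$ eigenfunctions, where $\Lambda$ is the pointwise effective dimension of the kernel. For Matérn kernels, in any dimension and under any continuous positive input density, two runs of sum consensus attain this bound. This gives the optimal error as a function of the budget, with its exact constant. For the Gaussian kernel we find the sharp budget at which sum protocols reach the centralized error.

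Keywords: Gaussian processes, distributed estimation, average consensus, Karhunen-Loève expansion, communication complexity, mergeable summaries

## 1. INTRODUCTION

A network that reconstructs a spatial field usually cannot gather all its measurements in one place. It can, however, compute aggregates such as sums and maxima, whose values do not depend on the communication graph.

Pillonetto et al. (2017) study an estimator built on this primitive. It keeps the first $E$ eigenfunctions of the kernel and averages $E^2+E$ scalars. Their aim is to learn how much the network must exchange to reach a given accuracy. Their lower bound concerns estimators with values in a subspace fixed in advance, so it does not limit what other protocols could do with the same communication.

There are many other protocols. Agents may encode their data nonlinearly, hash several coefficients into one word, or choose each computation after seeing the earlier results. Rate-distortion theory also suggests describing many coefficients coarsely rather than a few accurately. We show that, when the error is of the same order as the centralized one, none of this improves on truncation.

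*Literature review:* Pillonetto et al. (2019) add a second KL estimator that averages $O(E)$ scalars, and Hadji et al. (2022) analyze the aggregation of local posteriors. Both works study specific algorithms. Opper and Vivarelli (1999) give the spectral lower bound on the centralized error that serves as our benchmark.

Zhu and Lafferty (2018a) find the exact tradeoff between bits and risk when one encoder holds all the data. Zhu and Lafferty (2018b) and Szabó and van Zanten (2020) obtain rates when machines send separate messages to a center. For modular sums, Chen et al. (2022) prove lower bounds by counting the bits needed to describe the answer. For Matérn kernels, that count misses the cost found here by a factor of order $\log M$.

Order-independent aggregation is modeled in Feldman et al. (2010). Li et al. (2014) and Hosseini et al. (2019) reduce general streaming algorithms to linear sketches on worst-case inputs. Our proof borrows three ideas:

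- adding up information over many scales, as in the coin problem (Braverman et al., 2020);
- damping high-degree terms by random restrictions (O'Donnell, 2014);
- revealing a random subset of variables to decorrelate the others (Montanari, 2008; Raghavendra and Tan, 2012).

*Statement of contributions:* the main result, Theorem 3, compares arbitrary consensus protocols with KL truncation. It allows unlimited interaction and computation, any merge rule, and an effective dimension that grows polynomially with $M$. Its proof shows that, after a little side information is revealed, such a protocol changes the prior covariance essentially by a matrix of low rank. Each unit of rank costs $\frac12\log(M/\Lambda)$.

Theorem 4 analyzes a protocol made of standard ingredients. Together the two results give the exact error curve for Matérn kernels (Theorem 5) and a sharp threshold for the Gaussian kernel (Theorem 6).

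*Structure of the manuscript:* Sections 2 and 3 define the problem and the protocols. Section 4 describes the estimator. Section 5 states the results and Section 6 evaluates them. Section 7 discusses their limits. All proofs are in the appendix.

## 2. THE BAYESIAN ESTIMATION PROBLEM

### 2.1 The measurements model

Agent $m$ observes $x_m$ and
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M. \tag{1}$$
The locations are i.i.d. with law $\mu$, whose support is a compact set $\mathcal X\subset\mathbb R^D$. The noises are $\mathcal N(0,\sigma_\nu^2)$ with $\sigma_\nu>0$. The field is $f\sim\mathcal N(0,K)$, with $K$ continuous and of infinite rank. These objects are mutually independent.

We keep $K,\mu,\sigma_\nu$ fixed and let $M\to\infty$. With $\|\cdot\|$ the norm of $L_2(\mu)$, the performance index is
$$\mathrm{Err}:=\mathbb E\|f-\widehat f\|^2 .$$

### 2.2 The KL benchmark

Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_e$ be the eigenvalues and orthonormal eigenfunctions of $K$ in $L_2(\mu)$. Then $f=\sum_e a_e\phi_e$ with independent $a_e\sim\mathcal N(0,\lambda_e)$. Put $\gamma_e:=M\lambda_e/\sigma_\nu^2$ and
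$$R(E):=\sum_{e\le E}\frac{\lambda_e}{1+\gamma_e}+\sum_{e>E}\lambda_e. \tag{2}$$
This is the error when the first $E$ coefficients are observed with noise variance $\sigma_\nu^2/M$ and the others are ignored. We also use
$$d_M:=\sum_e\frac{\gamma_e}{1+\gamma_e},\qquad
\Lambda_M:=\sup_x\sum_e\frac{\gamma_e\,\phi_e(x)^2}{1+\gamma_e},\qquad
G_M:=\frac12\sum_e\log(1+\gamma_e). \tag{3}$$
These are the effective dimension, its pointwise version, and the information gain. They satisfy $\Lambda_M\ge d_M\to\infty$ and $R(\infty)=\sigma_\nu^2d_M/M$. Logarithms are natural.

**Assumption 1.** There is $c>0$ such that $\Lambda_M\le M^{1-c}$ for all large $M$.

This holds when the eigenfunctions are uniformly bounded and $\lambda_e=O(e^{-\beta})$ for some $\beta>1$. Uniform boundedness cannot be taken for granted for common kernels (Janz et al., 2026), and we do not need it. Appendix D checks Assumption 1 directly for Matérn and Gaussian kernels.

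## 3. CONSENSUS PROTOCOLS

Let $z_m$ consist of $x_m$, $y_m$ and a private random seed. The seeds are i.i.d., and the agents may also share a common seed. They know $M,K,\mu$ and $\sigma_\nu$.

**Definition 2.** A *consensus protocol* is a sequence of runs. Before run $t$, as a function of the common seed and the earlier results, it either stops or selects a finite commutative monoid $(\Sigma_t,\oplus)$ and a measurable map $\psi_t$ into $\Sigma_t$. All agents then learn
$$S_t=\psi_t(z_1)\oplus\dots\oplus\psi_t(z_M).$$
The estimate is any function of the common seed and the transcript $S=(S_1,S_2,\dots)$. The protocol has *budget* $B$ if $\sum_t\log|\Sigma_t|\le B$ in every execution. It is a *sum protocol* if every $\Sigma_t$ is a group.

Exact averaging of quantized values, modular secure aggregation and finite linear sketches are sum protocols. Maxima, set unions and saturating counters are further examples of monoids. Agents are anonymous because they all use the same $\psi_t$, but they may draw random identifiers. On a spanning tree, the budget is what each link carries in each direction, in nats.

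We write $\mathrm{Opt}(B)$ for the infimum of Err over consensus protocols with budget $B$, and $\mathrm{Opt}_+(B)$ for the infimum over sum protocols.

## 4. A TWO-RUN ESTIMATOR BASED ON LOCAL KL EXPANSIONS

### 4.1 Localizing the kernel

Partition $\mathcal X$ into $n\le M$ cells, each of measure at most $C_0/n$, with $C_0$ fixed. Set $K(x,x')$ to zero when $x$ and $x'$ lie in different cells. Let $\lambda_e^{(n)}$ be the decreasing eigenvalues of the resulting kernel. Choose its orthonormal eigenfunctions $u_e$ so that each is supported in one cell.

Define $\gamma_e^{(n)}$, $R^{(n)}$ and $G_M^{(n)}$ from these eigenvalues as in Section 2.2. The choice $n=1$ gives the ordinary KL expansion.

### 4.2 The protocol

Fix $E$ and a small $\varepsilon>0$. Retain the indices $e\le E$ with $\gamma_e^{(n)}\ge\varepsilon$.

In the first run each agent volunteers with probability $n_0/M$, where $n_0$ is a constant. The volunteers produce a rough estimate $\check f$ at a cost that does not grow with $M$ (see Appendix C).

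In the second run every other agent rounds $u_e(x_m)(y_m-\check f(x_m))$, randomly and without bias, to a neighboring multiple of $\Delta:=\varepsilon\sqrt n$. The network adds the resulting integers modulo
$$q_e:=\Big\lceil M^{\varepsilon}\sqrt{M(1+\gamma_e^{(n)})}\big/\Delta\Big\rceil .$$
Let $\widehat T_e$ be $\Delta$ times the residue of least absolute value. The estimate is
$$\widehat f:=\sum_{e\text{ retained}}\frac{\gamma_e^{(n)}}{1+\gamma_e^{(n)}}\Big(\langle\check f,u_e\rangle+\frac{\widehat T_e}{M}\Big)u_e. \tag{4}$$

## 5. STATISTICAL CHARACTERIZATION

The first result converts any protocol into a number of eigenfunctions.

**Theorem 3.** Let Assumption 1 hold. Consider consensus protocols with budgets $B_M$ and $\mathrm{Err}=O(R(\infty))$. Then there are integers
$$0\le E_M\le\frac{2B_M}{\log(M/\Lambda_M)}+o(d_M) \tag{5}$$
such that
$$\mathrm{Err}\ge(1-o(1))\,R(E_M). \tag{6}$$
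For sum protocols, $B_M$ in (5) can be replaced by $(B_M-G_M)_+$.

The next result does not need Assumption 1.

**Theorem 4.** Let $n$ and $E\ge1$ depend arbitrarily on $M$. If $\varepsilon\to0$ slowly enough, the sum protocol of Section 4 has
$$\mathrm{Err}\le(1+o(1))R^{(n)}(E),\qquad B\le G_M^{(n)}+\frac E2\log\frac Mn+o(E\log M).$$

Take $n=1$ and $E=M^2$. Together with the classical bound (B.1), this shows that the centralized minimum variance estimator has error $(1+o(1))R(\infty)$.

When $\Lambda_M=M^{o(1)}$, the two theorems match for sum protocols with $n=1$. For kernels of finite smoothness we take $n$ close to $\Lambda_M$.

In the next two theorems $\mathcal X=[0,1]^D$ and $\mu$ has a continuous positive density. A Matérn kernel has spectral density proportional to $(k_0^2+|k|^2)^{-s}$, with $k_0>0$ and $\beta:=2s/D>1$. Its eigenvalues satisfy $\lambda_e\sim c_Ke^{-\beta}$ for some $c_K>0$ (Widom, 1963). Put $E_*:=(c_KM/\sigma_\nu^2)^{1/\beta}$.

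**Theorem 5.** Let $K$ be a Matérn kernel, let $0<\kappa<\infty$, and let
$$B_M\sim\frac\kappa2\,E_*\log\frac M{E_*}.$$
Then
$$\lim_{M\to\infty}\frac{\mathrm{Opt}(B_M)}{R(\infty)}
=\frac{\beta\sin(\pi/\beta)}{\pi}\left(\int_0^\kappa\frac{du}{1+u^\beta}+\frac{\kappa^{1-\beta}}{\beta-1}\right). \tag{7}$$
A sum protocol with two runs attains this limit.

The right side of (7) is the limiting relative error of truncation at $\kappa E_*$ eigenfunctions. Thus more runs, other merge rules and partial descriptions of further coefficients bring no gain, even in the constant.

**Theorem 6.** Let $K(x,x')=\exp(-|x-x'|^2/(2l^2))$, and put
$$B_*:=\frac{D+2}{2\,(D+1)!}\;\frac{(\log M)^{D+1}}{(\log\log M)^D}.$$
For every $\varepsilon\in(0,1)$,
$$\frac{\mathrm{Opt}_+((1+\varepsilon)B_*)}{R(\infty)}\to1,\qquad
\frac{\mathrm{Opt}_+((1-\varepsilon)B_*)}{R(\infty)}\to\infty .$$
For general consensus protocols the ratio diverges at budget $(1-\varepsilon)\frac{D+1}{D+2}B_*$.

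## 6. NUMERICAL ASSESSMENTS

The Laplacian kernel $\exp(-|x-x'|/l)$ is a Matérn kernel with $\beta=1+1/D$. On an interval, (7) equals $\frac2\pi(\arctan\kappa+1/\kappa)$. The table evaluates the limit (7); it does not report simulations.

| $\kappa$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Interval ($\beta=2$) | 1.568 | 1.137 | 1.023 | 1.003 |
| Square ($\beta=3/2$) | 1.352 | 1.136 | 1.043 | 1.012 |

The example in Pillonetto et al. (2017) is a Gaussian kernel on the unit square. There the threshold of Theorem 6 is $(\log M)^3/(3(\log\log M)^2)$.

## 7. CONCLUSIONS

For errors of the same order as the centralized one, KL truncation bounds what every consensus protocol can achieve. For Matérn kernels the bound is exact: a budget $B$ buys the accuracy of $2B/\log(M/d_M)$ eigenfunctions.

The lower bound uses anonymity and exact, order-independent merging. It does not cover agents with preassigned identities, or rounding inside the network that makes the result depend on the graph. Two questions also remain open: the exact error at budgets far below $d_M\log M$, and the factor $(D+1)/(D+2)$ for general monoids in Theorem 6.

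## REFERENCES

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, and A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761, 2022.

J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4), 2010.

A. Hadji, T. Hesselink, and B. Szabó. Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150, 2022.

K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

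A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11*, 1999.

G. Pillonetto, L. Schenato, and D. Varagnolo. Statistical bounds for distributed Gaussian regression algorithms, 2017.

G. Pillonetto, L. Schenato, and D. Varagnolo. Distributed multi-agent Gaussian regression via finite-dimensional approximations. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41(9), 2019. arXiv:1708.00194.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 48(4), 2020.

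H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109:278–295, 1963.

Y. Zhu and J. Lafferty. Quantized minimax estimation over Sobolev ellipsoids. *Information and Inference*, 7(1), 2018a.

Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. arXiv:1803.01302, 2018b.

## APPENDIX

*Remark 7.* We rescale so that $\sigma_\nu=1$, and write $d,\Lambda,B$ for $d_M,\Lambda_M,B_M$. Entropy and mutual information are $H$ and $I$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. Constants $C$ never depend on $M$.

We use two standard facts. The Donsker-Varadhan inequality states that, for bounded $k$,
$$I(X;Y)\ge\mathbb E\,k(X,Y)-\log\mathbb E_\otimes e^{k(X,Y)}, \tag{DV}$$
where $\mathbb E_\otimes$ integrates against the product of the marginals. The Margulis-Russo formula states that, if $J$ contains each index independently with probability $t$, then every set function $g$ satisfies
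$$\frac{d}{dt}\mathbb E\,g(J)=\frac1t\,\mathbb E\sum_{m\in J}[g(J)-g(J\setminus m)]=\frac1{1-t}\,\mathbb E\sum_{m\notin J}[g(J\cup m)-g(J)]. \tag{MR}$$

## Appendix A. PRELIMINARY RESULT ON AGGREGATES OF RANDOM SUBSETS

Fix elements $v_1,\dots,v_M$ of a commutative monoid, and write $V_J:=\bigoplus_{m\in J}v_m$. Let $J$ contain each index independently with probability $\delta\le1/2$. Put
$$\xi_m:=\frac{\mathbf 1\{m\in J\}-\delta}{\sqrt{\delta(1-\delta)}},\qquad \mathcal H:=\max_{A\subset\{1,\dots,M\}}H(V_{J\cap A}).$$

**Theorem 8.** Let $F\in\mathbb R^\ell$ be a function of $V_J$, and let $c_m:=\mathbb E[F\xi_m]$. Take $\alpha,\varepsilon\in(0,1/2]$ and $\omega>0$ with $\Theta:=\varepsilon^2\alpha^2\delta/\omega>1$. Let $r$ be the number of eigenvalues of
$$\Gamma:=\sum_{m:\,|c_m|^2\le\omega}c_mc_m^T$$
that are at least $\alpha$. Then, with an absolute constant $C$,
$$r\le\frac{2\mathcal H}{\log\Theta}+C\varepsilon\,(\ell+\mathbb E|F|^2).$$

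**Proof of Theorem 8:** call $m$ light if $|c_m|^2\le\omega$. Whitening the top $r$ eigendirections of $\Gamma$ gives a linear map of norm at most $\alpha^{-1/2}$. It sends the light $c_m$ to vectors $g_m\in\mathbb R^r$ with
$$\sum_{m\text{ light}}g_mg_m^T=\mathrm{Id},\qquad |g_m|^2\le\omega/\alpha.$$

Give the light indices independent uniform labels in $[0,1]$, and let $A_t$ contain those with label at most $t$. Put $t_1:=\varepsilon\alpha$ and $A:=A_{t_1}$. For $t\in[t_1/\Theta,t_1]$ define
$$Y:=\sum_{m\in A_t}g_m\xi_m,\qquad \mathcal G:=(A,A_t,\xi_{A\setminus A_t},V_{J\cap A}),\qquad \widehat Y:=\mathbb E[Y\mid\mathcal G].$$

*Step 1: $\mathcal G$ nearly determines $Y$.* Expand $F=\sum_U\widehat F_U\prod_{m\in U}\xi_m$. The part of this sum with $U\subset A$ is $\mathbb E[F\mid A,\xi_A]$. It is a function of $(A,V_{J\cap A})$, because $V_J=V_{J\cap A}\oplus V_{J\setminus A}$ and the second term is independent of $\xi_A$ given $A$.

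The terms with $U\subset A\setminus A_t$ are also known from $\mathcal G$. Subtracting them leaves $\sum_{m\in A_t}c_m\xi_m$ and some terms with $|U|\ge2$. Each such term is present with probability at most $|U|\,t\,t_1^{|U|-1}\le2tt_1$. By orthogonality,
$$\mathbb E|Y-\widehat Y|^2\le\frac{2tt_1}{\alpha}\mathbb E|F|^2=2t\varepsilon\,\mathbb E|F|^2. \tag{A.1}$$

*Step 2: each scale contributes information.* Let $\Psi(t):=H(V_{J\cap A}\mid A,A_t,\xi_{A\setminus A_t})$, so that $0\le\Psi\le\mathcal H$. By (MR),
$$t\Psi'(t)=\mathbb E\sum_{m\in A_t}i_m,$$
where $i_m$ is the mutual information between $\xi_m$ and $\mathcal G$ for the given sets $A,A_t$.

Apply (DV) with $k=\xi_mg_m^T\widehat Y/t$, and use $\log x\le x-1$. Jensen's inequality then lets us replace $\widehat Y$ by $Y$ in the exponential. With $\xi'$ an independent copy of $\xi_1$,
$$t\Psi'(t)\ge\frac{\mathbb E\,Y^T\widehat Y}{t}-\sum_{m\text{ light}}t\,\mathbb E\big[e^{\xi'g_m^TY/t}-1\mid m\in A_t\big]. \tag{A.2}$$
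Since $\mathbb E|Y|^2=tr$, (A.1) shows that the first term is at least $r-2\varepsilon\mathbb E|F|^2$.

Given $\xi'$ and $m\in A_t$, the exponent in (A.2) is a sum of independent centered variables. Each is bounded by $\omega/(\alpha\delta t)\le\varepsilon$. Their total variance is at most
$$\xi'^2\,\frac{t|g_m|^2+|g_m|^4}{t^2}\le(1+\varepsilon)\frac{\xi'^2|g_m|^2}{t}\le2\varepsilon .$$
A centered variable with $|X|\le\varepsilon$ satisfies $\mathbb Ee^X\le\exp(e^\varepsilon\mathbb EX^2/2)$. Hence the $m$-th summand in (A.2) is at most $(1+C\varepsilon)|g_m|^2/2$. As $\sum|g_m|^2=r\le\ell$,
$$t\Psi'(t)\ge r/2-C\varepsilon(\ell+\mathbb E|F|^2).$$
Integrating against $dt/t$ over $[t_1/\Theta,t_1]$ proves the claim. □

## Appendix B. PROOF OF THEOREM 3

Fix a value of the common seed for which the error is at most its average. There are then at most $e^B$ transcripts, so $H(S)\le B$.

Let $\widehat a_e:=\langle\widehat f,\phi_e\rangle$. Reveal all the data and all coefficients except $a_e$. Jensen's inequality then gives the bound of Opper and Vivarelli (1999), coordinate by coordinate:
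$$\mathbb E(a_e-\widehat a_e)^2\ge\mathbb E\Big(\lambda_e^{-1}+\sum_m\phi_e(x_m)^2\Big)^{-1}\ge\frac{\lambda_e}{1+\gamma_e}. \tag{B.1}$$

Fix $\eta\in(0,1)$, on which constants may depend. Let $\ell:=\#\{e:\gamma_e\ge\eta\}\le Cd$. Define diagonal $\ell\times\ell$ matrices $\Omega$ and $P$ by
$$\Omega_e:=\frac{\gamma_e}{1+\eta\gamma_e}\le\frac1\eta,\qquad P_e:=\frac{\Omega_e}{1+\Omega_e}.$$
Put $L:=2B/\log(M/\Lambda)$, with $(B-G_M)_+$ in place of $B$ for sum protocols. We will prove
$$M\sum_{e\le\ell}\mathbb E(a_e-\widehat a_e)^2\ge\sum_{e\le\ell}P_e+\sum_{L<e\le\ell}(\Omega_e-P_e)-o(d). \tag{B.2}$$
If $L\ge\ell$, this follows from (B.1). Since $G_M\le Cd\log M$, we may therefore assume $B\le Cd\log M$.

### B.1 Making most measurements independent of the field

Let $W$ consist of all $a_e$ with $e>\ell$ and of the observations $W_e=a_e+\mathcal N(0,1/(\eta M))$ for $e\le\ell$, with fresh independent noises. Then
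$$\theta:=\sqrt M\,(a_e-\mathbb E[a_e\mid W])_{e\le\ell}\sim\mathcal N(0,\Omega)$$
is independent of $W$. With $\phi:=(\phi_1,\dots,\phi_\ell)^T$ we have $|\phi|^2\le C\Lambda$ and
$$\tilde y_m:=y_m-\mathbb E[f\mid W](x_m)=\phi(x_m)^T\theta/\sqrt M+\nu_m .$$
We condition on $W$ until Section B.5. All estimates are uniform in its value.

Replace the signal $\phi(x)^T\theta/\sqrt M$ by its clipping $u_\theta(x)$ to $[-b,b]$, where $b:=M^{-c/4}$. By Assumption 1 and Gaussian tails, this changes the data with probability at most $\exp(-M^{c/3})$ for large $M$. It therefore changes $H(S)$ by $O(1)$. It changes the least mean square error for $\theta$ by $o(1)$, as one sees by projecting estimators onto the ball of radius $M$. We work in this clipped model.

Let $\rho:=1/\log M$, let $\varphi$ be the standard normal density, and put
$$q(y):=(1-\rho)\varphi(y)\mathbf 1\{|y|\le\log M\}.$$
For large $M$ we have $q(y)\le(1-\rho/2)\varphi(y-u)$ whenever $|u|\le b$. Given $\theta$ and the data, declare each agent *neutral*, independently, with probability
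$$\pi_m:=q(\tilde y_m)/\varphi(\nu_m)\le1-\rho/2 .$$

Set $\zeta_m:=z_m$ for neutral agents and $\zeta_m:=*$ for the others. On the neutral event, $(x_m,\tilde y_m)$ has law $\mu(dx)q(y)dy$ for every $\theta$. Thus the $\zeta_m$ are i.i.d. and independent of $\theta$, and $\mathbb P[\zeta_m=*\mid\theta,x_m]\le2\rho$.

Put $h_m:=\phi(x_m)\tilde y_m$ for neutral agents and $h_m:=0$ otherwise. This is a function of $\zeta_m$, with
$$\mathbb Eh_m=0,\qquad \mathbb Eh_mh_m^T\preceq\mathrm{Id},\qquad |h_m|\le C\sqrt\Lambda/\rho. \tag{B.3}$$

For a set $J$ of agents define
$$F(J):=\mathbb E[\theta\mid S,\zeta_J],\qquad X_m:=F(J\cup m)-F(J).$$
Now let $J$ contain each agent with probability $\delta$, independently of everything else. We can choose $\delta\in[\rho^2,2\rho^2]$ so that
$$\mathbb E\sum_m|X_m|^2\le\frac{Cd}{\rho^2},\qquad
\mathbb E\sum_{\substack{m,m'\notin J\\ m\ne m'}}I(\zeta_m;\zeta_{m'}\mid S,\zeta_J)\le\frac{CB}{\rho^2}. \tag{B.4}$$

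Indeed, by (MR) the first quantity is $1-\delta$ times the derivative of $\mathbb E|F(J)|^2$, a function with values in $[0,Cd]$. By (MR) and the independence of the $\zeta_m$, the second is $(1-\delta)^2$ times the second derivative of $I(S;\zeta_J\mid J)$. This last function is increasing, convex and at most $B$, so its derivative on $[0,1/2]$ is at most $2B$. Integrating over $[\rho^2,2\rho^2]$ and applying Markov's inequality gives (B.4).

### B.2 An identity for the posterior covariance

For random vectors, $U\approx U'$ means $\mathbb E|U-U'|^2=o(d)$. For random matrices, $Q\simeq Q'$ means $\mathbb E\|Q-Q'\|_*=o(d)$. By Cauchy-Schwarz, $U\approx U'$ implies $\mathrm{Cov}(\theta,U\mid\cdot)\simeq\mathrm{Cov}(\theta,U'\mid\cdot)$ under any conditioning.

Let $\mathcal F:=(J,S,\zeta_J)$ and $\mathcal D:=(J,\zeta_J,z_1,\dots,z_M)$. Note that $\mathcal D$ determines $\mathcal F$. In the posterior density of $\theta$ given $\mathcal D$, agent $m$ contributes the factor

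- $\varphi(\tilde y_m-u_\theta(x_m))$ if $m\notin J$;
- $q(\tilde y_m)$ if $m\in J$ is neutral;
- $\varphi(\tilde y_m-u_\theta(x_m))-q(\tilde y_m)$ otherwise.

The gradient of the log-density is therefore
$$\Xi=-\Omega^{-1}\theta+M^{-1/2}\sum_mw_m\chi_m\nu_m\phi(x_m).$$
Here $\chi_m$ indicates that no clipping occurs at $x_m$, and $w_m$ equals $1$, $0$ or $1/(1-\pi_m)$ in the three cases. The factors are bounded and Lipschitz in $\theta$, so integration by parts gives $\mathbb E[\Xi\mid\mathcal D]=0$ and $\mathbb E[\theta\,\Xi^T\mid\mathcal D]=-\mathrm{Id}$. Hence
$$\mathrm{Cov}(\theta,\Xi\mid\mathcal D)=\mathrm{Cov}(\theta,\Xi\mid\mathcal F)=-\mathrm{Id}. \tag{B.5}$$

Put $Z:=M^{-1/2}\sum_m\nu_m\phi(x_m)$. We need three approximations.

1. $\Xi\approx-\Omega^{-1}\theta+Z$. Given $\theta$ and the data, the $w_m$ are independent with mean one and variance at most $2\delta/\rho\le4\rho$. Clipping has negligible probability.
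2. $Z\approx M^{-1/2}\sum_mh_m$. Given $\theta$, the differences $\nu_m\phi(x_m)-h_m$ are independent and centered, with second moment at most $C\ell(b^2+\sqrt\rho)$.
3. $Z\approx M^{-1/2}\sum_m\tilde y_m\phi(x_m)-\theta$. This holds because $\mathbb E|(M^{-1}\sum_m\phi(x_m)\phi(x_m)^T-\mathrm{Id})\theta|^2\le C\Lambda d/M$.

Using 1 and 3 in (B.5) gives $\mathrm{Cov}(\theta\mid\mathcal D)\simeq P$. Using 1 and 2 gives
$$\mathrm{Cov}(\theta\mid\mathcal F)\simeq\Omega+N\Omega,\qquad N:=M^{-1/2}\sum_m\mathrm{Cov}(\theta,h_m\mid\mathcal F).$$
Let $Q:=\mathrm{Cov}(\mathbb E[\theta\mid\mathcal D]\mid\mathcal F)\succeq0$. The law of total covariance yields
$$\mathrm{Cov}(\theta\mid\mathcal F)\simeq P+Q,\qquad Q\simeq\Omega-P+N\Omega. \tag{B.6}$$

### B.3 Replacing $N$ by an empirical matrix

Let $\widehat N:=M^{-1/2}\sum_mX_mh_m^T$, so that $N=\mathbb E[\widehat N\mid\mathcal F]$. We claim that $\widehat N\simeq N$.

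Set $\omega:=\Lambda/(M\rho^{12})$. By (B.3), $|h_m|/\sqrt{M\omega}\le C\rho^5$. By (B.4), the terms with $|X_m|^2>\omega$ then have total expected nuclear norm at most $C\rho^3d$. The same bound holds for their conditional means.

Call the remaining terms $Y_m:=M^{-1/2}X_mh_m^T\mathbf 1\{|X_m|^2\le\omega\}$. They vanish for $m\in J$, and $\sum_m\mathbb E\|Y_m\|_F^2\le\omega\ell$.

Given $\mathcal F$, the variable $k:=\langle Y_m,Y_{m'}\rangle_F/\omega$ is a function of $(\zeta_m,\zeta_{m'})$, with $|k|\le|h_m^Th_{m'}|/M\le1$. By (DV) and $e^k\le1+k+k^2$, conditionally on $\mathcal F$ and for $m\ne m'$,
$$\mathbb Ek-\mathbb E_\otimes k\le I(\zeta_m;\zeta_{m'})+M^{-2}\,\mathbb E_\otimes(h_m^Th_{m'})^2 .$$
The last terms add up to at most $\|\mathbb E[M^{-1}\sum_mh_mh_m^T\mid\mathcal F]\|_F^2$. By Jensen's inequality and (B.3), this has expectation at most $2\ell$. With (B.4) we obtain
$$\mathbb E\Big\|\sum_m(Y_m-\mathbb E[Y_m\mid\mathcal F])\Big\|_F^2\le\omega\,(3\ell+CB/\rho^2)=o(d),$$
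since $\omega\le M^{-c}\log^{12}M$. The claim follows from $\|\cdot\|_*\le\sqrt\ell\,\|\cdot\|_F$.

### B.4 The average of $\widehat N$ has low rank

For a transcript $s$, let $\Sigma^s$ be the product of the monoids selected along $s$, and let $\psi^s$ be the tuple of the corresponding maps. Then $|\Sigma^s|\le e^B$. By induction on the runs,
$$S=s\quad\Longleftrightarrow\quad\bigoplus_m\psi^s(z_m)=s .$$
Consequently $\mathbb P[S=s\mid\theta,\zeta_J]$ depends on $(J,\zeta_J)$ through only three quantities: the aggregate of $\psi^s$ over the neutral agents of $J$, their number, and the number of other agents in $J$. This step uses anonymity.

Define elements of $\Sigma^S\times\mathbb Z^2$ by $v_m:=(\psi^S(z_m),1,0)$ for neutral agents and $v_m:=(0,0,1)$ otherwise. Since $\zeta_J$ is independent of $\theta$, Bayes' rule shows that $F(J)$ is a function of $S$ and $V_J$.

Now fix $S$ and all the $\zeta_m$, so that only $J$ is random. Apply Theorem 8 with $\varepsilon=\rho$, $\alpha=\rho^3$ and the above $\omega$. Since $\log\Theta\sim\log(M/\Lambda)$, the resulting rank $r$ satisfies
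$$\mathbb Er\le\frac{(2+o(1))\,\mathbb E\mathcal H}{\log(M/\Lambda)}+o(d). \tag{B.7}$$

Writing $\mathbb E_J$ for the average over $J$ alone, we have
$$\mathbb E_J\widehat N=\sqrt{\frac{1-\delta}{\delta M}}\sum_mc_mh_m^T .$$
The terms with $|c_m|^2>\omega$ have expected nuclear norm at most $C\rho^4d$, because $\sum_m|c_m|^2\le\mathbb E_J|F|^2$. For the other terms, remove the projection of $c_m$ on the top $r$ eigendirections of $\Gamma$. By Cauchy-Schwarz, what remains has expected nuclear norm at most
$$(\delta M)^{-1/2}\sqrt{\alpha\ell}\,\sqrt{M\ell}\le\ell\sqrt\rho .$$
Thus (B.6) and Section B.3 give
$$\mathbb E_JQ\simeq\Omega-P+(\text{a matrix of rank at most }r).$$

The left side is positive semidefinite, so its trace equals its nuclear norm. The numbers $\Omega_e-P_e=\Omega_e^2/(1+\Omega_e)$ are nonincreasing in $e$. The Eckart-Young-Mirsky theorem and (B.6) now give
$$\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\theta\mid S)\ge\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\theta\mid\mathcal F)\ge\mathrm{tr}P+\mathbb E\sum_{r<e\le\ell}(\Omega_e-P_e)-o(d). \tag{B.8}$$

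It remains to bound $\mathcal H$. Counting values gives $\mathcal H\le B+2\log(M+1)$.

For sum protocols there is a better bound. In a group, adding an independent variable cannot decrease entropy, so $\mathcal H$ is the entropy of $V_J$ for the fixed $S$ and $\zeta$. Let $J_0$ be the set of neutral agents in $J$, and let $S_0$ be their aggregate under $\psi^S$. By symmetry among agents, conditioning on $|J_0|$ or on $J_0$ gives the same entropy for $S_0$ given $S$. Hence
$$\mathbb E\mathcal H\le H(S_0\mid S,J_0)+2\log(M+1).$$
Given $J_0$, the data inside and outside $J_0$ are independent. Together with $S$, each of the two parts determines $S_0$, the outside part by subtraction. Therefore
$$H(S_0\mid S,J_0)\le I(z_{J_0};z_{J_0^c}\mid S,J_0)\le H(S). \tag{B.9}$$

### B.5 Conclusion

We return to the original model and average over $W$. For sum protocols, (B.9) gives
$$\mathbb E\mathcal H\le H(S\mid W)+O(\log M)\le B-I(W;S)+O(\log M).$$
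Let $\tau_e:=\mathbb E(W_e-\widehat a_e)^2$. At most $2d$ indices have $\gamma_e\ge1$, and $M\,\mathrm{Err}=O(d)$. Hence $\sum_{\gamma_e\ge1}M\tau_e=O(d)$. The $W_e$ are independent Gaussians of variance at least $\lambda_e$, so
$$I(W;S)\ge\frac12\sum_{\gamma_e\ge1}\log\frac{\lambda_e}{\tau_e}\ge\frac12\sum_{\gamma_e\ge1}(\log\gamma_e-M\tau_e)\ge G_M-O(d).$$

For both kinds of protocol, (B.7) therefore gives $\mathbb Er\le L+o(d)$. The linear interpolation of $j\mapsto\sum_{j<e\le\ell}(\Omega_e-P_e)$ is convex, nonincreasing and $1/\eta$-Lipschitz. Jensen's inequality in (B.8) proves (B.2).

Finally, set $E:=\max(\lfloor L\rfloor,\#\{e:\gamma_e>\eta^{-1/2}\})$. Each index with $L<e\le E$ contributes $\Omega_e\ge1/(2\sqrt\eta)$ to (B.2). Since $M\,\mathrm{Err}=O(d)$, for large $M$ we get
$$E\le L+C'\sqrt\eta\,d,$$
with $C'$ independent of $\eta$. We also have

- $P_e\ge\gamma_e/((1+\eta)(1+\gamma_e))$ for $e\le\ell$;
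- $\Omega_e\ge\gamma_e/(1+\sqrt\eta)$ for $E<e\le\ell$;
- $\gamma_e/(1+\gamma_e)\ge\gamma_e/(1+\eta)$ for $e>\ell$.

Adding (B.1) for $e>\ell$ to (B.2) thus gives
$$\mathrm{Err}\ge\frac{R(E)}{1+\sqrt\eta}-o(R(\infty)).$$
Letting $\eta\to0$ slowly with $M$ proves (5) and (6). □

## Appendix C. PROOF OF THEOREM 4

Fix $\varepsilon\in(0,1)$. Constants $C$ and $C_j$ may depend on it. Discarding the indices with $\gamma_e^{(n)}<\varepsilon$ increases $R^{(n)}(E)$ by a factor of at most $1+\varepsilon$. At most $CM$ indices remain, and they satisfy $u_e(x)^2\le K(x,x)/\lambda_e^{(n)}\le CM$. We also have
$$\mathbb E\langle f,u_e\rangle^2=\lambda_e^{(n)},\qquad\sum_e\lambda_e^{(n)}=\mathbb E\|f\|^2,\qquad\int|u_e|\,d\mu\le\sqrt{C_0/n}.$$

*First run.* By Mercer's theorem, choose $e_1$ with $\sup_x\sum_{e>e_1}\lambda_e\phi_e(x)^2\le\varepsilon/4$. For $e\le e_1$, each volunteer submits $\phi_e(x_m)y_m$, rounded without bias to an integer. The others submit zero. The sum divided by $n_0$ estimates $a_e$ with mean square error $O(1/n_0)$.

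For fixed $n_0$ the sum has a fourth moment bounded uniformly in $M$. Reducing it modulo a large constant thus changes it arbitrarily little in $L_2$. At constant cost we obtain $\check f\in\mathrm{span}(\phi_1,\dots,\phi_{e_1})$, with bounded coefficients and
$$\sup_x\mathbb E(f(x)-\check f(x))^2\le\varepsilon .$$

*Second run, without modular reduction.* Let $T_e$ be the exact sum of the rounded values. Given $f$ and the volunteers with their data, its terms are i.i.d. with mean $\langle f-\check f,u_e\rangle$. Before rounding, their expected second moment is at most $1+\varepsilon$. Rounding a number $w$ adds variance at most $\Delta|w|$, which has expectation at most $\varepsilon\sqrt{2C_0}$.

The absence of the volunteers changes (4) by a term of mean square norm $O(M^{-2})$. This is negligible, since $R^{(n)}(E)\ge1/(CM)$. Apart from this term, coefficient $e$ has mean square error at most
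$$\frac{\lambda_e^{(n)}}{(1+\gamma_e^{(n)})^2}+\Big(\frac{\gamma_e^{(n)}}{1+\gamma_e^{(n)}}\Big)^2\frac{1+\varepsilon'}{M}\le(1+\varepsilon')\frac{\lambda_e^{(n)}}{1+\gamma_e^{(n)}},$$
where $\varepsilon':=\varepsilon(1+\sqrt{2C_0})$.

*Modular reduction.* Since $\lambda_i\langle\phi_i,u_e\rangle^2\le\lambda_e^{(n)}$, we have $\langle\check f,u_e\rangle^2\le C\lambda_e^{(n)}$. For $j\ge2$, each rounded term has $j$-th absolute moment at most $C_jM^{j/2-1}$. Its conditional variance has bounded moments of every order. Rosenthal's inequality, applied conditionally, gives
$$(\mathbb E|T_e|^j)^{1/j}\le C_j\sqrt{M(1+\gamma_e^{(n)})}.$$
Hence $\mathbb P[\widehat T_e\ne T_e]\le C_jM^{-\varepsilon j}$ for every $j$. Since $|\widehat T_e|\le|T_e|$, the reduction changes the error by less than any power of $1/M$.

Finally,
$$\log q_e\le\tfrac12\log(1+\gamma_e^{(n)})+\tfrac12\log(M/n)+\varepsilon\log M+C.$$
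Sum over the retained indices and let $\varepsilon\to0$ slowly. □

## Appendix D. PROOF OF THEOREMS 5 AND 6

Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space of $K$. Then
$$\Lambda=\sup_{g\ne0}\frac{\|g\|_\infty^2}{\|g\|^2+\|g\|_K^2/M}.$$
For $s>D/2$, the Sobolev interpolation inequality on the cube is $\|g\|_\infty^2\le C\|g\|^{2-D/s}\|g\|_{H^s}^{D/s}$. The Matérn space is $H^s$, which gives $\Lambda\le CM^{1/\beta}$. The Gaussian space embeds in every $H^s$, which gives $\Lambda=M^{o(1)}$. Assumption 1 holds in both cases.

### D.1 Matérn kernels

Let $p$ be the input density. Widom's theorem states that
$$\#\{e:\lambda_e>t\}\sim c_0\,t^{-1/\beta}\int p^{1/\beta}=(c_K/t)^{1/\beta}\qquad(t\to0), \tag{D.1}$$
where $c_0$ depends only on the kernel. Riemann sums give $d\sim E_*\pi/(\beta\sin(\pi/\beta))$. They also show that $R(E)/R(\infty)$ tends to the right side of (7) when $E\sim\kappa E_*$.

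Since $d\le\Lambda\le CM^{1/\beta}$, we have $\log(M/\Lambda)\sim\log(M/E_*)$. Theorem 3 therefore gives the lower bound in (7), once the upper bound shows that $\mathrm{Opt}(B_M)=O(R(\infty))$.

For the upper bound, use $n\asymp E_*/\log^{D+1}M$ equal cubes of side $w=n^{-1/D}$. Let $p_j$ be the maximum of $p$ on cube $j$, and let $\mathsf s$ be the spectral density of $K$. After rescaling, the eigenvalues on cube $j$ are at most $p_j$ times those of the kernel with spectral density $\mathsf s(k/w)$ on the unit cube, under Lebesgue measure.

For each $\varepsilon>0$ there is $k_1$, independent of $w$, such that
$$\mathsf s(k/w)\le(1+\varepsilon)w^{2s}\mathsf s(k)+\mathsf s(0)\mathbf 1\{|k|\le k_1\}.$$
By (D.1), the kernel with density $\mathsf s$ has at most $(1+\varepsilon)c_0t^{-1/\beta}+C$ eigenvalues above any $t>0$. The last term defines a fixed entire kernel. By Taylor expansion, it has at most $C\log^D(2+1/t)$ eigenvalues above $t$.

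Apply Weyl's inequality with the split $t=(1-\varepsilon)t+\varepsilon t$, and sum over the cubes. Since $w^{2s/\beta}=w^D$ and $\sum_jw^Dp_j^{1/\beta}\to\int p^{1/\beta}$,
$$\#\{e:\lambda_e^{(n)}>t\}\le(1+O(\varepsilon))(c_K/t)^{1/\beta}+Cn\log^D(2+1/t).$$
The last term is $o(E_*+t^{-1/\beta})$ uniformly in $t$. As $\varepsilon$ is arbitrary, there is $e_0=o(E_*)$ with
$$\lambda_{e+e_0}^{(n)}\le(1+o(1))\,c_Ke^{-\beta}\qquad\text{uniformly in }e\ge1 .$$

It follows that $G_M^{(n)}=o(E_*\log M)$ and that $R^{(n)}(E+e_0)\le(1+o(1))R(E)$ for $E\asymp E_*$. Apply Theorem 4 with $E\sim\kappa'E_*$ and $\kappa'<\kappa$. The budget is eventually below $B_M$. Letting $\kappa'\uparrow\kappa$ proves (7). □

### D.2 The Gaussian kernel

With $g(x):=\exp(-|x|^2/(2l^2))$ and a sum over multi-indices,
$$K(x,x')=\sum_{\mathbf i}\frac{l^{-2|\mathbf i|}}{\mathbf i!}\,g(x)x^{\mathbf i}\,g(x')x'^{\,\mathbf i}.$$
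Let $n_j:=\binom{j+D}{D}$. Dropping the terms of degree above $j$ gives $\sum_{e>n_j}\lambda_e\le C^j/j!$.

The coefficient vector of a polynomial of degree at most $j$ has norm at most $C^j$ times its $L_2$ norm on the cube, as its Legendre expansion shows. Keeping only the terms of degree at most $j$ thus gives $\lambda_{n_j}\ge C^{-j}/j!$. Consequently
$$\log\lambda_e=-j\log j+O(j)\qquad\text{for }n_{j-1}<e\le n_j .$$

Summing over $j$ yields
$$d\sim\frac1{D!}\Big(\frac{\log M}{\log\log M}\Big)^D,\qquad
G_M\sim\frac{d\log M}{2}\int_0^1(1-v)Dv^{D-1}dv=\frac{d\log M}{2(D+1)}.$$
Thus $B_*\sim G_M+\frac d2\log M$.

The same eigenvalue estimates show that, for each fixed $\varepsilon>0$, the ratio $R(E)/R(\infty)$ tends to $1$ if $E\ge(1+\varepsilon)d$ and to infinity if $E\le(1-\varepsilon)d$. Theorem 4 with $n=1$ gives the first limit of Theorem 6, and Theorem 3 for sum protocols gives the second. The last assertion follows from (5), because $\frac d2\log M\sim\frac{D+1}{D+2}B_*$. □
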